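\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nb}{\mathcal{N}}
\begin{document}

\title{Average Consensus with $f$ Non-Adjacent Malicious Nodes: $f$ Rounds of Two-Hop Checks Are Sufficient and Worst-Case Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many rounds of two-hop checking are needed for exact average consensus in the presence of malicious nodes. The setting is that of Hadjicostis and Dom\'{\i}nguez-Garc\'{\i}a: a synchronous bidirectional broadcast network in which the trustworthy nodes induce a connected subgraph and no two malicious nodes are neighbors. Their scheme checks infrequently, but it can never stop checking. We show that, given a bound $f$ on the number of malicious nodes, $f$ check rounds suffice. A deterministic algorithm gives every trustworthy node, in finite time, the exact average of the values that all nodes, malicious ones included, announce at the start. Each trustworthy node sends $O(f)$ bits over two hops in total, whatever the network size and the precision of the values. Conversely, for every $N\geq 3f+1$ there is an $N$-node network on which $f$ check rounds are necessary against malicious nodes that know the past states of all nodes. This holds even for randomized, asymptotically converging algorithms with unlimited messages. On another network, every deterministic algorithm can be forced to make a single node check $\lfloor\sqrt f\rfloor$ times. The optimal algorithm may use exponentially long one-hop messages. For values of finite precision, we also give an algorithm with $4f+1$ check rounds and polynomial communication and computation.
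\end{abstract}

\section{Introduction and Motivation}

Distributed averaging is a basic primitive of networked estimation and control \cite{OM,XB}. The classical protection against $f$ malicious nodes is redundancy in the topology, such as $2f+1$ disjoint paths between nodes \cite{Dolev,SH}. Even when every transmission is a local broadcast, tolerating arbitrary sets of $f$ nodes requires connectivity linear in $f$ \cite{KNV}.

Hadjicostis and Dom\'{\i}nguez-Garc\'{\i}a \cite{HD} replace this redundancy by two-hop transmissions. They require only that the trustworthy nodes remain connected and that no two malicious nodes be neighbors. Two-hop transmissions are costly, and a central contribution of \cite{HD} is an invariant that lets a node check its neighbors at infrequent random times. The checks must nevertheless go on forever, because a node could corrupt the iteration after the last one.

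This paper asks how far the amount of checking can be reduced by \emph{any} algorithm. Call an iteration a \emph{check round} if some trustworthy node collects two-hop information in it. For $N$ nodes, at most $f$ of them malicious, and under the two topological requirements above, we prove the following.
\begin{enumerate}
\item For $N\geq 3f+1$, the worst-case number of check rounds needed is exactly $f$. The lower bound (Theorem~\ref{THElower}) allows randomization, knowledge of the whole graph, and messages of any length. The matching algorithm (Theorem~\ref{THEupper}) is deterministic and uses only $N$, $f$, and the two-hop topology. Each trustworthy node sends $O(f)$ two-hop bits altogether.
\item The checks cannot be shared out so that each node performs a bounded number of them. On a suitable graph, every deterministic algorithm has an execution in which one node checks $\lfloor\sqrt f\rfloor$ times (Theorem~\ref{THEnode}).
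\item The exponential one-hop traffic of the optimal algorithm can be avoided. For $L$-bit values, $4f+1$ check rounds suffice with communication and computation polynomial in $N$ and $L$ (Theorem~\ref{THEpoly}).
\end{enumerate}

Throughout, malicious nodes know the past states of all nodes, so there are no secret keys. There is also one difference from \cite{HD} in what is computed. The scheme in \cite{HD} discards the initial value of a node that gets caught, and keeps that of a malicious node that behaves. Our algorithms keep the value that each node announces at the start, and make all later actions of malicious nodes irrelevant. The malicious nodes could obtain this same outcome in \cite{HD} by behaving. Our lower bounds cover both conventions.

A single check does not suffice because its findings must travel through nodes that have behaved so far and may now suppress them. In our algorithms, nodes commit to their claims before the first check and can afterwards only weaken or withdraw them. In the optimal algorithm, keeping a false claim alive on a path then takes a new malicious node after every check.

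The closest works are \cite{HD} and its sequels \cite{HD24,HD25}, which test local invariants of a linear iteration, and \cite{YI21,YI24}, which use two-hop information at every iteration and tolerate neighboring malicious nodes under further graph conditions. In all of these, monitoring lasts as long as the iteration does. Retrieval of all initial values by certified propagation \cite{Koo} is used for resilient averaging in \cite{DSI}, under a graph robustness condition. In the present setting one could similarly accept a value once two adjacent nodes vouch for it, but the number of check rounds would then grow with the diameter. We know of no earlier lower bound on the number of check rounds, and of no upper bound in terms of $f$ alone. The analogous goal of minimizing the rounds that use a global broadcast channel has been studied in secure computation \cite{KK,GGO}.

Several of our tools have a history. Arguments with two indistinguishable executions are classical \cite{Dolev,FLM}. They were recently used in \cite{MC} to characterize what can be learned when all channels can be used freely, whereas we track how long indistinguishability lasts when one channel is rationed. Unlike the $(f+1)$-round bound for Byzantine agreement \cite{FL}, our bound leaves ordinary rounds free and does not rely on an agreement requirement. Our algorithms borrow flooding along labeled paths from \cite{Dolev}, the overhearing of relays from \cite{Marti}, the removal of disputed links from \cite{BH}, and counting to infinity from distance-vector routing. The shortening of two-hop messages follows the iterated reductions of \cite{Linial,HMR}.

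Section~\ref{SECmodel} fixes the model, and Section~\ref{SEClower} proves the lower bounds. Sections~\ref{SECopt} and~\ref{SECpoly} present the two algorithms, each with an invariant from which its correctness follows. Section~\ref{SECconc} lists the questions that remain open.

\section{Mathematical Background and Notation}
\label{SECmodel}

\subsection{Communication Topology and Two-Hop Checks}

The network is a connected bidirectional graph $\G=(\V,\mathcal E)$ whose $N\geq2$ nodes have IDs $1,\dots,N$. The set of neighbors of node $v$ is $\Nb_v$. Each edge consists of two directed \emph{links}, written $a\to u$ and $u\to a$. The nodes are partitioned into a trustworthy set $\V_T$ and a malicious set $\V_M$, and they operate in synchronous iterations $k=0,1,\dots$

As in \cite[Sec.~V]{HD}, each node $v$ broadcasts its value $x_v$ to its neighbors at iteration $0$. For a malicious node, $x_v$ is by definition the value it broadcasts, or $0$ if it broadcasts no valid value.

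\noindent{\bf Assumption 0.} At each iteration $k\geq1$, every node chooses a one-hop message, a two-hop message, and whether to \emph{check}. The one-hop message reaches all of its neighbors. The two-hop message reaches every node within distance two that checks at iteration $k$. Receivers know the sender's ID, and no node can show different versions of a message to different receivers.

\noindent{\bf Assumption 1.} Each node $v$ knows $N$, a bound $f$ with $1\leq f<N$, the set $\Nb_v$, and the sets $\Nb_u$ for $u\in\Nb_v$.

\noindent{\bf Assumption 2.} The set $\V_T$ induces a connected subgraph, no two nodes of $\V_M$ are neighbors, and $|\V_M|\leq f$.

Apart from the bound $f$, these follow Assumptions~0t and~2t of \cite{HD}, with two-hop information supplied on request. A trustworthy node makes its choices, and forms its estimate of the average, from its \emph{history}: its initial knowledge, the messages it has received, and its coin tosses. Malicious nodes collude, have unlimited computing power, and know the histories of all nodes, as in \cite{YI24}. The lower bounds do not need them to know current or future coin tosses.

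\subsection{Problem Formulation}

\begin{definition}
\label{DEFcorrect}
An execution is \emph{correct} if there is a set $\mathcal S$, with $\V_T\subseteq\mathcal S\subseteq\V$, such that the estimate of every trustworthy node converges to $\sum_{v\in\mathcal S}x_v/|\mathcal S|$.
\end{definition}

\begin{definition}
A \emph{check round} is an iteration at which at least one trustworthy node checks.
\end{definition}

Our algorithms achieve $\mathcal S=\V$ in finite time. The lower bounds allow any $\mathcal S$, and they allow the algorithm to be designed for the graph at hand.

\section{Lower Bounds on Two-Hop Checking}
\label{SEClower}

\subsection{Number of Check Rounds}

\begin{theorem}
\label{THElower}
For every $f\geq1$ and $N\geq3f+1$, there is a graph with $N$ nodes on which the following holds under Assumptions~0--2. Suppose that a possibly randomized algorithm is correct with probability at least $1-\epsilon$ for all values in $\{0,1\}$ and all attacks. Then, for some such values and some attack, it uses at least $f$ check rounds with probability at least $1-2\epsilon$.
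\end{theorem}

\begin{IEEEproof}
Let $C_0$ be a set of $N-3f$ nodes, and let $C_i=\{c_i\}$ for $1\leq i\leq f$. For each such $i$, add two nodes $u_i$ and $w_i$, each adjacent to all nodes of $C_{i-1}\cup C_i$. Write $U=\{u_1,\dots,u_f\}$, $W=\{w_1,\dots,w_f\}$, and $C=\bigcup_{i=0}^f C_i$. Consider two scenarios.
\begin{itemize}
\item Scenario 0: $\V_M=U$, and all values are $0$.
\item Scenario 1: $\V_M=W$, the nodes of $C_0$ have value $1$, and all other values are $0$.
\end{itemize}
Both satisfy Assumption~2. In a correct execution, the limit is $0$ in Scenario~0 and at least $\delta=(N-3f)/N$ in Scenario~1.

We couple the scenarios through an auxiliary system. It has one copy of each node of $U\cup W$, with value $0$, and two copies $c^0,c^1$ of each $c\in C$. The copy $c^\beta$ has the value of $c$ in Scenario~$\beta$, and the two copies use the same coin tosses. All copies run the algorithm. A message due from a node of $U\cup W$ is taken from its only copy. A message due from $c\in C$ is taken from $c^0$ if the receiver is in $W$ or has superscript $0$. It is taken from $c^1$ if the receiver is in $U$ or has superscript $1$.

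The copies $c^0$ together with $W$ form an execution of Scenario~0, in which each node of $U$ sends what its copy sends. The malicious nodes can compute these messages from their own coin tosses and the past tosses of the other nodes. Symmetrically, the copies $c^1$ together with $U$ form an execution of Scenario~1.

For $1\leq i\leq f$, let $\tau_i$ be the first iteration at which $c_i^0$ and $c_i^1$ receive different messages, or $\infty$ if there is none. Up to and including iteration $\tau_i$, these two copies send the same messages and make the same decisions to check. All neighbors of $c_i$ lie in $U\cup W$, and the only other nodes of $C$ within distance two of $c_i$ are those of $C_{i-1}\cup C_{i+1}$, where $C_{f+1}=\emptyset$. Hence, if $\tau_i<\infty$, then
\begin{enumerate}
\item[(a)] $c_i$ checks at iteration $\tau_i$ in both executions, and
\item[(b)] the two copies of some node of $C_{i-1}\cup C_{i+1}$ send different two-hop messages at iteration $\tau_i$.
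\end{enumerate}

With probability at least $1-2\epsilon$, both executions are correct. The estimates of $c_f^0$ and $c_f^1$ then have different limits, so $\tau_f<\infty$. We claim that $\tau_{i-1}<\tau_i$ for $i=f,f-1,\dots,2$. The node in (b) is not in $C_{i+1}$, because either $i=f$, or $\tau_i<\tau_{i+1}$ by the previous step. It is therefore $c_{i-1}$, and this forces $\tau_{i-1}<\tau_i$. By (a), the iterations $\tau_1<\dots<\tau_f$ are check rounds in both executions.
\end{IEEEproof}

\begin{remark}
The proof shows that $c_f$ has the same estimate in both executions until $f$ check rounds have occurred. Until then, its error in one of them is at least $\delta/2$. For $N\gg f$, this is almost the error of the constant estimate $1/2$. In particular, if check rounds are at least $K$ iterations apart, no algorithm can guarantee an error below $\delta/2$ within $(f-1)K$ iterations.
\end{remark}

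\begin{remark}
One might let all nodes listen for free, and count only the iterations at which a trustworthy node actually transmits over two hops, so that silence carries information. By (b), each $\tau_i$ is such an iteration in at least one of the two executions. One of them therefore has at least $f/2$ such iterations.
\end{remark}

\subsection{Number of Checks at a Single Node}

The $f$ checks found above are made by $f$ different nodes. We next force many checks on the same node. In each of several phases, many nodes must check to learn whether a value has reached them, and the attack lets the value through only to the last one that does so.

\begin{theorem}
\label{THEnode}
Let $f\geq1$ and $r=\lfloor\sqrt f\rfloor$. There is a graph with $(r+1)(2r+1)$ nodes on which the following holds under Assumptions~0--2. Every deterministic algorithm whose executions are all correct has an execution in which some trustworthy node checks at least $r$ times.
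\end{theorem}

\begin{IEEEproof}
Take $r+1$ nodes, called \emph{hubs}, and join every two of them by two paths of length three with new interior nodes. We build two executions $E_0$ and $E_1$ together, one iteration at a time. In $E_\beta$, a fixed hub $h_0$ has value $\beta$ and all other nodes have value $0$.

To \emph{pin} a node to side $\beta$ at iteration $k$ means the following. The node is trustworthy in $E_\beta$ and malicious in $E_{1-\beta}$. In $E_{1-\beta}$ it follows the algorithm before iteration $k$, and from iteration $k$ on it sends what it sends in $E_\beta$. Nodes that are never pinned are trustworthy in both executions. Since the algorithm is deterministic, the malicious nodes can work out the whole construction in advance.

\emph{Construction.} Initially $h_0$ is \emph{active} and all other hubs are \emph{waiting}. The first phase starts at iteration $1$. In a phase with active hub $h$, denote the two paths to a waiting hub $g$ by $(h,p_\beta,q_\beta,g)$, $\beta=0,1$. For every such $g$, pin $q_\beta$ to side $\beta$ at the first iteration of the phase.

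The phase ends with the first iteration by which every waiting hub has checked during the phase. Let $g^*$ be one of the hubs whose first check of the phase falls in that last iteration. For every waiting hub $g\neq g^*$, pin $p_\beta$ to side $1-\beta$ at the iteration of the first check of $g$ in the phase. This rule can be applied iteration by iteration, because a decision to check depends only on the earlier history, which we show to be the same in both executions. In the next phase $g^*$ is the active hub, and it no longer waits. After $r$ phases no hub waits, and nothing more is pinned.

\emph{Waiting hubs cannot distinguish $E_0$ from $E_1$.} Let $B$ consist of the waiting hubs and the interior nodes of paths between two waiting hubs. This set only shrinks. We show by induction that each node of $B$ starts each iteration with the same history in both executions. This holds at iteration $1$, since no node of $B$ is adjacent to $h_0$.

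Given the claim at some iteration, the nodes of $B$ and the pinned nodes send the same messages in both executions at that iteration. Every neighbor of a waiting hub is in $B$ or is a pinned node $q_\beta$. The same is true of every node within distance two of an interior node in $B$. The only further nodes within distance two of a waiting hub $g$ are the nodes $p_\beta$ on its paths to the currently or previously active hubs. Whenever $g$ checks, all of these are pinned, unless $g=g^*$. In that case $g$ leaves $B$ at the end of the iteration. This proves the claim.

\emph{Assumption~2 holds.} We verify this both when all $r$ phases end and when some phase lasts forever. On the two paths between a pair of hubs, only $p_\beta$ and $q_{1-\beta}$ can be malicious in $E_\beta$. They lie on different paths, so no two malicious nodes are adjacent.

Call a pair of hubs \emph{open} if no node $p_\beta$ is ever pinned on its paths. In each execution, an open pair is joined by a trustworthy path and has at most one malicious node. Consecutive active hubs form an open pair. If a phase lasts forever, its active hub forms an open pair with a waiting hub that never checks in that phase, and any two waiting hubs form an open pair. In all cases the open pairs connect the hubs, so there are at least $r$ of them. Every interior node is adjacent to a hub, so the trustworthy nodes induce a connected subgraph. Finally, $|\V_M|\leq r(r+1)-r=r^2\leq f$.

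\emph{Conclusion.} If a phase lasted forever, a waiting hub would have the same estimates in both executions at all times. This is impossible, since its limit is $0$ in $E_0$ and positive in $E_1$. Hence all $r$ phases end, and the last hub to stop waiting has checked in each of them.
\end{IEEEproof}

\section{Distributed Averaging with $f$ Check Rounds}
\label{SECopt}

\subsection{Records, Quotes, and Cut Links}
\label{SUBframe}

The framework in this subsection is shared by both algorithms. At iteration $1$, each node $s$ broadcasts the values it received at iteration $0$. Its \emph{record} $R_s$ consists of $x_s$ and, for each $v\in\Nb_s$, the ID of $v$ and the value that $s$ reports for $v$. Missing or invalid reports are read as $0$, and reports about non-neighbors are ignored. By Assumptions~0 and~1, all neighbors of $s$ know the same $R_s$, even if $s$ is malicious.

\begin{lemma}
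\label{LEMrecords}
Suppose that a node holds, for each $s\in\V$, either $R_s$ or nothing, and that it holds $R_s$ for every $s\in\V_T$. Then it can determine $x_v$ for all $v\in\V$.
\end{lemma}

\begin{IEEEproof}
If it holds $R_v$, it reads $x_v$ there. Otherwise $v$ is malicious, so the neighbors of $v$, of which there is at least one, are trustworthy. The held records that report on $v$ are exactly theirs, and each of them reports $x_v$.
\end{IEEEproof}

The rest of the execution consists of \emph{stages} $0,1,\dots,T$. Between stages $t-1$ and $t$ there is one iteration, called \emph{check~$t$}, at which all trustworthy nodes check. They check at no other time.

In each stage, every node has a table whose entries are divided into levels $0,\dots,N-1$. A stage has $N-1$ steps of one iteration each. At step $\ell$, node $u$ broadcasts, for each $a\in\Nb_u$, a \emph{quote} of the level-$(\ell-1)$ entries of $a$ in the current stage. Missing or ill-formed quotes are replaced by a fixed default.

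A node never transmits its own entries. They are \emph{defined}, by a public rule, from its one-hop broadcasts and the two-hop messages of its neighbors. Thus every node, malicious or not, has a well-defined table, and its neighbors can compute level $\ell$ of that table after step $\ell$. We say that $u$ \emph{misquotes} $a$ if its quote differs from the entries of $a$ so defined. Trustworthy nodes never misquote. If $u$ misquotes $a$, then $u$ is malicious, so $a$ is trustworthy. Moreover, $a$ hears the misquote.

A check may permanently \emph{cut} some links. We need three properties.
\begin{enumerate}
\item[(C1)] Whether $a\to u$ is cut is determined by the one-hop broadcasts of $u$ and the two-hop messages of $a$. It is therefore known to $u$ and to all neighbors of $u$.
\item[(C2)] A link between trustworthy nodes is never cut.
\item[(C3)] If $u$ misquotes $a$ in stage $t-1$, then $a\to u$ is cut at check $t$ or earlier.
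\end{enumerate}
In the \emph{plain implementation}, the two-hop message of $a$ lists the neighbors that have misquoted it and that it has not listed before. The link $a\to u$ is cut once $a$ lists $u$. Properties (C1)--(C3) are then immediate. Note that the nodes never have to decide which end of a cut link is malicious.

\subsection{Short Two-Hop Messages}

The plain implementation sends IDs over two hops. The next lemma removes this dependence on $N$.

\begin{lemma}
\label{LEMshort}
Properties (C1)--(C3) can be achieved with $2\lceil\log_2N\rceil$ extra one-hop iterations before each check, in such a way that a trustworthy node with $m$ malicious neighbors sends $T+O(m)$ two-hop bits over all $T$ checks.
\end{lemma}

\begin{IEEEproof}
Let $z$ be a bit string of length $\lambda\geq1$, also read as a binary integer. A \emph{digest} of $z$ is a triple $(\lambda,q,z\bmod q)$ with $q\geq1$. We write it in a fixed self-delimiting code of at most $c\log_2(\lambda+q)$ bits, where $c$ is an absolute constant. Put $I=\lceil\log_2N\rceil$.

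Before a check, node $a$ considers only the neighbors $u$ for which $a\to u$ is not yet cut. Let $z_0$ be the $N$-bit indicator of those that misquoted $a$ in the last stage. For $i=0,\dots,I-1$, node $a$ broadcasts $z_i$, and each neighbor rebroadcasts it. Let $e^u_i$ be the string that $u$ actually rebroadcasts, taken to be empty if there is none. Node $a$ chooses $z_{i+1}$ to be the digest of $z_i$ with the smallest $q$ that is not a digest of any $e_i^u\neq z_i$.

Call a considered neighbor $u$ an \emph{offender} if it misquoted $a$ or if $e_i^u\neq z_i$ for some $i$. At the check, $a$ sends the bit $0$ if there is no offender. Otherwise it sends $1$ followed by $z_I$. A message that does not start with $1$ cuts nothing. For a message that does, let $e^u_I$ denote the rest of the message. The link $a\to u$ is then cut unless both of the following hold:
\begin{itemize}
\item $e^u_{i+1}$ is a digest of $e^u_i$ for all $i<I$;
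\item $e_0^u$ is an $N$-bit string with $0$ in position $u$.
\end{itemize}

Properties (C1) and (C2) are clear. Let $a$ be trustworthy, with $n\geq1$ offenders, and suppose that a considered neighbor $u$ passes the test. We have $e^u_I=z_I$. By the choice of $z_{i+1}$, the equality $e^u_{i+1}=z_{i+1}$ implies $e^u_i=z_i$. Hence $u$ rebroadcast every string correctly and is not indicated by $z_0$, so it is not an offender. Thus the links to all offenders are cut. This gives (C3), and shows that each malicious neighbor is an offender at most once.

It remains to bound the length $\lambda_i$ of $z_i$. Strings of a different length share no digest with $z_i$. Let $\Pi$ be the product of $|z_i-e_i^u|$ over the incorrect rebroadcasts of length $\lambda_i$, so that $1\leq\Pi\leq2^{n\lambda_i}$. Any $q$ that does not divide $\Pi$ is suitable. We have $\mathrm{lcm}(1,\dots,j)\geq2^{j-1}$ for all $j\geq1$: the bound $2^j$ holds for $j\geq7$ \cite{Nair}, and smaller $j$ are checked directly. Hence some $q\leq n\lambda_i+2$ is suitable, and
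\[
\lambda_{i+1}\leq c\log_2(4n\lambda_i)\leq\lambda_i/2+c'n
\]
for an absolute constant $c'$. It follows that $\lambda_I\leq 1+2c'n$. The values of $n$ over all checks add up to at most $m$, which proves the lemma.
\end{IEEEproof}

\subsection{Withdrawal Along Paths}

In Algorithm~\ref{ALGpath}, the level-$\ell$ entries of node $u$ are indexed by the sequences $P$ of $\ell+1$ distinct nodes that end in $u$. The entry $y_P[t]$ in stage $t$ is either a claimed record of the first node of $P$ or the empty symbol $\bot$. At level $0$, we set $y_{(u)}[t]=R_u$.

Let $P=(P',u)$, where $P'$ ends in $a$. If $a\notin\Nb_u$, then $y_P[t]=\bot$ for all $t$. Otherwise, let $\widehat y_P[t]$ be the quote that $u$ gives of $y_{P'}[t]$. We set $y_P[0]=\widehat y_P[0]$ and, for $t\geq1$,
\begin{equation}
\label{EQpath}
y_P[t]=\begin{cases}
\widehat y_P[t], & \text{if } \widehat y_P[t]=y_P[t-1] \text{ and}\\
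 & a\to u \text{ is uncut after check } t,\\
\bot, & \text{otherwise.}
\end{cases}
\end{equation}
After stage $0$, an entry can thus be withdrawn but not replaced.

\begin{algorithm}[t]
\small
\KwIn{Node $u$ knows $x_u$ and the data in Assumption~1}
Broadcast $x_u$, and then the values received from $\Nb_u$\;
\For{$t=0,\dots,f$}{
  \If{$t\geq1$}{perform check $t$ as in Lemma~\ref{LEMshort}\;}
  \For{$\ell=1,\dots,N-1$}{
    broadcast the level-$(\ell-1)$ entries of each $a\in\Nb_u$\;
    compute the level-$\ell$ entries of $u$ and of each $a\in\Nb_u$\;
  }
}
For each $s$, hold an own entry $y_P[f]\neq\bot$ with $P$ starting at $s$, if there is one\;
Recover all $x_v$ by Lemma~\ref{LEMrecords} and output their average\;
\caption{Averaging with $f$ Check Rounds}
\label{ALGpath}
\end{algorithm}

\subsection{Proof of Correctness}

The analysis rests on the following invariant.

\begin{theorem}
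\label{THEinv}
Consider an execution of Algorithm~\ref{ALGpath} under Assumptions~0--2, and let $P$ start at node $s$. If $y_P[t]\notin\{\bot,R_s\}$, then $P$ contains at least $t+1$ malicious nodes.
\end{theorem}

\begin{IEEEproof}
We use induction on the length of $P$, for all $t$ at once. For $P=(s)$ there is nothing to prove. Let $P=(P',u)$, with $P'$ ending in $a$, and let $y=y_P[t]\notin\{\bot,R_s\}$. Then $\widehat y_P[t]=y$. If this quote is correct, then $y_{P'}[t]=y$, and $P'$ already contains $t+1$ malicious nodes.

Otherwise $u$ is malicious, which settles the case $t=0$. If $t\geq1$, then \eqref{EQpath} shows that $y_P[t-1]=y$, and hence $\widehat y_P[t-1]=y$. It also shows that $a\to u$ is uncut after check $t$. By (C3), node $u$ quoted $a$ correctly in stage $t-1$, so $y_{P'}[t-1]=y$. By induction, $P'$ contains at least $t$ malicious nodes. Node $u$ is one more, since it does not occur in $P'$.
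\end{IEEEproof}

\begin{theorem}
\label{THEupper}
Under Assumptions~0--2, for every graph, all real values, and every attack, each trustworthy node executing Algorithm~\ref{ALGpath} outputs $\frac1N\sum_{v\in\V}x_v$ after $O(fN)$ iterations, of which $f$ are check rounds. A trustworthy node with $m$ malicious neighbors sends $f+O(m)=O(f)$ two-hop bits in total.
\end{theorem}

\begin{IEEEproof}
Since $|\V_M|\leq f$, Theorem~\ref{THEinv} gives $y_P[f]\in\{\bot,R_s\}$ for every $P$ that starts at $s$. For $s,v\in\V_T$, Assumption~2 provides a path $P$ of trustworthy nodes from $s$ to $v$. Its nodes quote correctly and, by (C2), its links are never cut. Induction along the path gives $y_P[t]=R_s$ for all $t$. Hence Lemma~\ref{LEMrecords} applies at $v$. The counts follow from Lemma~\ref{LEMshort} with $T=f$.
\end{IEEEproof}

By Theorem~\ref{THElower}, the number $f$ cannot be lowered for any $N\geq3f+1$.

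\begin{example}
Take the graph of Theorem~\ref{THElower} with $f=2$, $C_0=\{c_0\}$, and $\V_M=\{u_1,u_2\}$. In stage $0$, node $u_1$ quotes a false record $R'$ for $c_0$, and $u_2$ relays it faithfully. Check $1$ cuts $c_0\to u_1$, so $c_1$ withdraws $R'$ in stage $1$. Node $u_2$ now misbehaves for the first time and keeps quoting $R'$. Thus $c_2$ still holds $R'$ on $(c_0,u_1,c_1,u_2,c_2)$, along with the true record on $(c_0,w_1,c_1,w_2,c_2)$. Check $2$ cuts $c_1\to u_2$, and no malicious node is left to keep $R'$ alive.
\end{example}

\section{Distributed Averaging with Polynomial Communication}
\label{SECpoly}

Algorithm~\ref{ALGpath} keeps an entry for every path so that no malicious node is counted twice in Theorem~\ref{THEinv}. Without paths, a malicious node could send a false claim around a cycle and then attribute it to a different neighbor after each check. We counter this by giving some links a cost. The cost of a trustworthy path stays at most $2f$, while the cost of a false claim keeps rising.

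\subsection{Marks and Link Costs}

Algorithm~2 uses the framework of Section~\ref{SUBframe} with $T=4f+1$ and the plain implementation of checks. In addition, a two-hop message may contain a \emph{mark}, which names one node. Only the first mark that a node ever issues counts, and after issuing it the node is \emph{spent}. Node $u$ is \emph{marked} once the first mark of one of its neighbors names $u$. Let $\kappa_{au}[t]=1$ if $a$ is spent or $u$ is marked after check $t$. Let $\kappa_{au}[t]=0$ otherwise, and for $t=0$.

Node $u$ and its neighbors receive all two-hop messages of all nodes in $\Nb_u$. They therefore know the cost and the cut status of every link into $u$.

A link is \emph{pending} if it is cut and has cost $0$. A trustworthy node $a$ issues its mark by the following rule, applied at each check to the situation after the previous check. It looks for a neighbor $u$ such that $a\to u$ is pending and $a$ has the smallest ID among the nodes with a pending link into $u$. If there is such a neighbor, $a$ marks the one with the smallest ID. A check is \emph{marking} if some trustworthy node issues a mark in it.

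\begin{lemma}
\label{LEMmarks}
Under Assumptions~0--2, however many stages are executed:
\begin{enumerate}
\item[(i)] at most $f$ checks are marking;
\item[(ii)] every directed simple path of trustworthy nodes has total cost at most $2f$;
\item[(iii)] if $u$ misquotes $a$ in stage $t$ and $\kappa_{au}[t]=0$, then check $t+1$ or check $t+2$ is marking, provided these checks take place.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By (C2), trustworthy nodes mark only malicious nodes. All neighbors of a malicious node $u$ are trustworthy and agree on which links into $u$ are pending. So at most one of them marks $u$ at a given check, and after that no link into $u$ is pending. Thus trustworthy nodes issue at most $f$ marks in all, which gives (i).

It also follows that at most $f$ trustworthy nodes are spent. At most $f$ trustworthy nodes are marked, since each malicious node has one mark. Charging each link of cost $1$ to its spent tail or its marked head gives (ii).

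In (iii), node $u$ is malicious, all of its neighbors are trustworthy, and $a\to u$ is cut after check $t+1$. If $\kappa_{au}[t+1]=1$, then $a$ or another neighbor of $u$ issued a mark at check $t+1$. Otherwise $a\to u$ is pending after that check. The neighbor of smallest ID with a pending link into $u$ then issues a mark at check $t+2$.
\end{IEEEproof}

\subsection{Cost-Based Updates}

Suppose that all values are $L$-bit numbers. Encode each record in $\Lambda=N(L+1)$ bits, with a flag and a value for each ID. A \emph{statement} has the form ``bit $i$ of $R_s$ equals $\beta$,'' and there are $2N\Lambda$ statements. We describe the update for one statement; all of them are processed in parallel.

Put $\Delta=2f+1$. The level-$\ell$ entry of node $u$ in stage $t$ is a number $d_{u,\ell}[t]\in\{0,\dots,\Delta\}$, and quotes lie in the same range. We set $d_{u,0}[t]=0$ if $u=s$ and the statement is true, and $d_{u,0}[t]=\Delta$ otherwise. The neighbors of $u$ can evaluate this because they know $R_u$.

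For $\ell\geq1$, let $\widehat d_{au,\ell}[t]$ be the \emph{largest} of the quotes that $u$ has given of $d_{a,\ell-1}[0],\dots,d_{a,\ell-1}[t]$. Then
\begin{equation}
\label{EQdist}
d_{u,\ell}[t]=\min\Big\{\Delta,\ \min_{a}\big(\widehat d_{au,\ell}[t]+\kappa_{au}[t]\big)\Big\},
\end{equation}
where $a$ ranges over the neighbors for which $a\to u$ is uncut during stage $t$. If there are none, the entry is $\Delta$.

Node $v$ \emph{accepts} the statement if $d_{v,\ell}[T]<\Delta$ for some $\ell$. If it accepts exactly one statement about each bit of $R_s$, it holds the resulting record. Otherwise it holds nothing for $s$. It then applies Lemma~\ref{LEMrecords} and outputs the average.

\subsection{Proof of Correctness}

The quantities $\widehat d_{au,\ell}[t]$ and $\kappa_{au}[t]$ are nondecreasing in $t$, and cuts are permanent. By \eqref{EQdist}, every entry of every node is nondecreasing in $t$. In particular,
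\begin{equation}
\label{EQhonest}
\widehat d_{au,\ell}[t]=d_{a,\ell-1}[t]\quad\text{for } u\in\V_T .
\end{equation}
The next invariant takes the place of Theorem~\ref{THEinv}.

\begin{theorem}
\label{THEinv2}
Consider an execution of Algorithm~2 under Assumptions~0--2. For a false statement, let $\mu[t]$ be the minimum of $d_{u,\ell}[t]$ over all $u\in\V$ and all $\ell$. Then, for $0\leq t\leq T$,
\[
\mu[t]\geq\min\{\Delta,\ t-2f\}.
\]
\end{theorem}

\begin{IEEEproof}
For the analysis, extend the execution by two more checks and stages, with any behavior of the malicious nodes. This does not affect stages $0,\dots,T$. The sequence $\mu[t]$ is a nondecreasing sequence of nonnegative integers. Call $t\in\{1,\dots,T\}$ \emph{stalled} if $\mu[t]=\mu[t-1]<\Delta$. It suffices to show that at most $2f$ stages are stalled.

Let $t$ be stalled. Choose $(u,\ell)$ with $d_{u,\ell}[t]=\mu[t]$ and with $\ell$ as small as possible. Since the statement is false, $\ell\geq1$. By \eqref{EQdist}, there is a link $a\to u$, uncut after check $t$, such that
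\[
\mu[t]=\widehat d_{au,\ell}[t]+\kappa_{au}[t].
\]
By (C3), node $u$ quoted $a$ correctly in stage $t-1$, so
\[
\widehat d_{au,\ell}[t]\geq d_{a,\ell-1}[t-1]\geq\mu[t-1]=\mu[t].
\]
Hence $\kappa_{au}[t]=0$ and $\widehat d_{au,\ell}[t]=\mu[t]$.

If $u$ had also quoted $a$ correctly in stage $t$, we would have $d_{a,\ell-1}[t]\leq\mu[t]$, contradicting the choice of $\ell$. So $u$ misquotes $a$ in stage $t$. By Lemma~\ref{LEMmarks}(iii), check $t+1$ or check $t+2$ is marking. Each marking check accounts in this way for at most two stalled stages, and Lemma~\ref{LEMmarks}(i) completes the proof.
\end{IEEEproof}

\begin{theorem}
\label{THEpoly}
Under Assumptions~0--2, for every graph, all $L$-bit values, and every attack, each trustworthy node executing Algorithm~2 outputs $\frac1N\sum_{v\in\V}x_v$ after $O(fN)$ iterations, of which $4f+1$ are check rounds. Each trustworthy node sends $O(f\log N)$ two-hop bits in total. Its one-hop communication and its computation are polynomial in $N$ and $L$.
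\end{theorem}

\begin{IEEEproof}
Since $T-2f=\Delta$, Theorem~\ref{THEinv2} shows that no false statement is accepted. Consider a true statement about $R_s$ with $s\in\V_T$, and let $v\in\V_T$. Take a simple path of trustworthy nodes from $s$ to $v$, with $\ell\leq N-1$ links. None of its links is cut. By \eqref{EQdist}, \eqref{EQhonest}, and induction along the path, $d_{v,\ell}[T]$ is at most the cost of the path. By Lemma~\ref{LEMmarks}(ii), this cost is at most $2f<\Delta$, so $v$ accepts the statement. Lemma~\ref{LEMrecords} therefore applies at $v$.

Over its $4f+1$ two-hop messages, a trustworthy node lists at most $f$ IDs and issues at most one mark. At each step, node $u$ broadcasts $2N\Lambda|\Nb_u|$ numbers from $\{0,\dots,\Delta\}$, and it evaluates \eqref{EQdist} for itself and its neighbors, once per statement.
\end{IEEEproof}

\section{Conclusions and Future Work}
\label{SECconc}

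Under the topological requirements of \cite{HD}, and given a bound $f$ on the number of malicious nodes, two-hop checking can stop after $f$ rounds. For $N\geq3f+1$, no algorithm can guarantee fewer rounds against fully informed malicious nodes. The two-hop traffic of a node can be made independent of the network size and of the precision of the values. The price is paid in one-hop traffic and memory, where both of our algorithms are heavier than the linear iteration of \cite{HD}.

Two gaps remain. With polynomial communication, we have only shown that the worst-case number of check rounds lies between $f$ and $4f+1$. For deterministic algorithms, we have only shown that the worst-case number of checks at the busiest node lies between $\lfloor\sqrt f\rfloor$ and $f$. Directed topologies are also open, since both algorithms rely on a node hearing how its neighbors quote it.

\end{document}
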